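# Signed Backtracing: Learning Connected Horn Theories when Labels Are Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clauses of a connected Horn theory call one another through the background knowledge, so the explanation of one example rests on other atoms whose labels may be missing. This paper asks how many labels are needed to learn such theories efficiently. The target is an unknown subset of a given list of definite clauses, and contexts are drawn from an arbitrary distribution. Each ground atom of a predicate being learned is labelled, correctly and independently, with a known probability $\rho$. A procedure called *Signed Backtracing* is proved to PAC-learn every such target in time $2^{O(1/\rho)}$ times a polynomial in the size $n$ of the ground program. There is no restriction on recursion, on the number of layers, or on the size of proofs. Labelling a fraction $1/\log n$ of the atoms is therefore enough for polynomial time. Conversely, under the decisional Diffie–Hellman assumption, no polynomial-time learner exists at rate $n^{-\gamma}$ for any $\gamma>0$. Under the subexponential form of that assumption, none exists at rate $(\log n)^{-C}$ for some constant $C$. The exact exponent of the logarithm is left open.

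**Keywords:** Inductive Logic Programming, Connected Theories, PAC Learning, Missing Labels.

## 1 Introduction

Inductive Logic Programming (ILP) is most difficult when the clauses to be learned depend on each other. Kimber, Broda and Russo [1] described this situation by the notion of a *Connected Theory*. The body of one hypothesis clause may contain *secondary examples*, which are proved from the background knowledge and further hypothesis clauses. Their Induction on Failure procedure constructs such theories recursively and can learn mutually recursive programs. The underlying semantics was later shown to be complete for definite programs [2,3]. These results say that a correct hypothesis lies in the search space, but not when it can be found efficiently.

The answer depends on the labels. If every atom of the predicates being learned is labelled, each candidate clause can be tested separately. If the labels concern only a top-level goal, learning is cryptographically hard even for linear recursion [4]. Between these extremes lies the case in which there are data on each predicate being learned, but most individual atoms are unlabelled. The next example shows the difficulty that then arises.

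*Example 1.*

$$B=\{even(0)\}\cup\{even(s(X))\leftarrow odd(X)\}$$
$$H=\{odd(s(X))\leftarrow even(X)\}\qquad G=H\cup\{odd(0)\}$$

If $H$ is the target, then $G$ derives the false atoms $odd(0), odd(s^2(0)), odd(s^4(0)),\ldots$ Only the first comes from the incorrect clause. When labels are sparse, the negative examples that $G$ is seen to cover will usually all have been derived by its correct clause. ♦

In this example one could wait until a head and the single learned atom supporting it are labelled together. In general, a recursive background predicate can make one body atom rest on arbitrarily many learned atoms, and the wait is exponential in their number.

This paper locates the label rate $\rho$ at which learning becomes feasible, up to the exponent of a logarithm. Throughout, the candidate clauses are listed explicitly and include the target, and labels are correct and missing independently at a known rate.

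- Every target can be learned in time $\mathrm{poly}(n)\cdot 2^{O(1/\rho)}$, where $n$ is the size of the ground program (Theorem 1). The output is an ordinary set of candidate clauses.
- Under a subexponential cryptographic assumption, time $\mathrm{poly}(n)\cdot 2^{(1/\rho)^c}$ is impossible for some $c>0$, whatever form the output takes (Theorem 2 and Corollary 2). The hard targets have one clause per atom. Without recursion, such targets can be learned in time polynomial in $n$ and $1/\rho$ (Proposition 1).

Section 2 fixes the setting. Section 3 shows how blame can be placed on the first error of a derivation even when that error is unlabelled, and Sect. 4 gives the learning procedure. Section 5 proves the lower bound, and Sect. 6 discusses related work.

## 2 Background

This section defines the learning task and states the one external result that the lower bound needs.

**Notation and Terminology.** All clauses are definite. A *context* $x$ is a finite set of ground terms together with a set of ground facts over those terms. In a context, a program stands for those of its ground instances whose atoms have all their arguments among these terms. Given background knowledge $B$ and a theory $G$, the least model of $B\cup G\cup x$ is written $M_G(x)$.

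**The Learning Task.** The learner is given $B$ and a nonempty finite set $R$ of *candidate clauses*, for instance all clauses of bounded length allowed by some mode declarations. The predicates in the heads of $R$ are called *observed*. They may occur anywhere in $B$ and $R$.

The parameter $n$ bounds $|R|$, the number of ground atoms, and the size of the ground instantiation of $B\cup R\cup x$. This instantiation is assumed computable in time polynomial in $n$. For function-free clauses with bounded arity and boundedly many variables, $n$ is polynomial in the sizes of $B$, $R$ and $x$.

**Definition 1 (Learning at Rate $\rho$).** *Let $H\subseteq R$ be an unknown target and $\mathcal D$ an unknown distribution on contexts. An* example at rate $\rho$ *is a context $x$ drawn from $\mathcal D$, in which each ground atom of an observed predicate is labelled, independently with probability $\rho$, by its truth value in $M_H(x)$. A* learner *is given $\rho,\varepsilon,\delta$ and independent examples. With probability at least $1-\delta$ it must return $G\subseteq R$ such that*

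$$\mathrm{err}(G)=\Pr_{x\sim\mathcal D}[M_G(x)\neq M_H(x)]\le\varepsilon .$$

A labelled atom $a$ corresponds to the ground example clause $a\leftarrow x$ of [1]. If different atoms have different known rates, all at least $\rho$, labels can be discarded to make every rate equal to $\rho$.

**Key-Dependent Encryption.** Let $m(\lambda)$ and $s(\lambda)$ be polynomials. An *$(m,s)$-scheme* consists of three polynomial-time algorithms:

- a generator of keys $\kappa\in\{0,1\}^\lambda$;
- a randomised map $Enc_\kappa$ from $m$-bit strings to strings of a fixed length;
- a deterministic map $Dec_\kappa$ such that always $Dec_\kappa(Enc_\kappa(z))=z$.

An attacker submits circuits $g:\{0,1\}^\lambda\to\{0,1\}^m$ of size at most $s$. Either every reply is a fresh encryption of $g(\kappa)$, or every reply is a fresh encryption of $0^m$. The attacker's *advantage* is the difference between its acceptance probabilities in the two cases.

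Under the decisional Diffie–Hellman (DDH) assumption against circuits, for all polynomials $m$ and $s$ there is an $(m,s)$-scheme against which polynomial-size attackers have negligible advantage [5,6,7]. In these constructions the ciphertext grows with $m$ and $s$, but the key does not. The reductions take polynomial time. So, under subexponential DDH, there is $0<a<1$ such that attackers of size $2^{\lambda^a}$ have advantage at most $2^{-\lambda^a}$ for large $\lambda$.

## 3 The First Error of a Connected Theory

This section identifies one step of a derivation that is certain to use an incorrect clause. It then constructs weights that single out this step on average.

Fix a deterministic forward chaining procedure that adds one new ground atom at a time and does not consult any labels.

**Definition 2 (Trace).** *Let $G\subseteq R$ and run forward chaining on $B\cup G\cup x$. The* trace *of $G$ on $x$ is the sequence $(a_1,C_1),\ldots,(a_t,C_t)$ of the steps that use $G$, where the atom $a_j$ is added by an instance of the clause $C_j\in G$. An entry is an* error *if $a_j\notin M_H(x)$.*

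The body of each of these instances follows from $B$, $x$ and the heads of earlier instances. They are therefore the layers of a Connected Theory in the sense of [2].

**Lemma 1 (First Error).** *Let $H\subseteq G\subseteq R$. If $M_G(x)\ne M_H(x)$, the trace of $G$ on $x$ contains an error. The clause used by the first error of a trace is not in $H$.*

*Proof.* The model $M_H(x)$ contains $x$ and is closed under $B$. By induction, every atom added before the first error lies in $M_H(x)$. If there is no error, then $M_G(x)\subseteq M_H(x)$, and equality follows from $H\subseteq G$. Otherwise the instance used by the first error has a true body and a false head in $M_H(x)$, so it is not an instance of a clause of $H$. □

The learner does not know how many errors precede a given one. It sees only how many of them are labelled, which is a binomial random variable. The following weights are designed for that variable.

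**Definition 3 (Blame Weights).** *Let*

$$\varphi(z)=(1-z)\left(\frac{\sin\sqrt z}{\sqrt z}\right)^{6},\qquad \Delta^k=\sum_{j=0}^k(-1)^{k-j}\binom kj\varphi(j).$$

*The* blame weights *at rate $\rho$ are $u(k)=\big((1-\rho)/\rho\big)^k\Delta^k$ for $k\ge0$.*

Since $(\sin s)/s$ is even and entire, $\varphi$ is entire, with $\varphi(0)=1$. The convention $0^0=1$ is used throughout.

**Lemma 2 (Expected Weights).** *Let $\theta(w)$ be the expectation of $u(k)$ when $k$ is binomial with parameters $w$ and $\rho$. Then*

1. *$\theta(0)=1$, and $\theta(w)\le0$ for every $w\ge1$;*
2. *$\sum_{w\ge1}|\theta(w)|<1/2$;*
3. *$\sum_{k\ge0}|u(k)|\le\Lambda$, where $\Lambda=\exp(e^{10}/\rho)$.*

*Proof.* By Newton's forward difference formula,

$$\theta(w)=\sum_{k=0}^w\binom wk\rho^k(1-\rho)^{w-k}u(k)=(1-\rho)^w\sum_{k=0}^w\binom wk\Delta^k=(1-\rho)^w\varphi(w).$$

This gives (1). It also gives (2), because $\sum_{w\ge1}(w-1)/w^3=\zeta(2)-\zeta(3)<0.45$.

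For (3), note that $|(\sin s)/s|\le e^{|s|}$ for complex $s$, and that $1+t^2\le e^t$ for $t\ge0$. Hence $|\varphi(z)|\le e^{7\sqrt{|z|}}$. Let $k\ge1$. By the mean value theorem for finite differences, $\Delta^k=\varphi^{(k)}(\xi)$ for some $\xi\in[0,k]$. On the circle of radius $k^2$ about $\xi$, one has $|z|\le2k^2$ and so $|\varphi(z)|\le e^{10k}$. Cauchy's estimate gives

$$|\Delta^k|\le \frac{k!\,e^{10k}}{k^{2k}}\le\frac{e^{10k}}{k!}.$$

Thus $|u(k)|\le(e^{10}/\rho)^k/k!$ for all $k\ge 0$, and summing proves (3). □

No attempt has been made to optimise the constant. By (1), later errors never count against a clause on average. By (2), they cannot together cancel the first error, however many of them there are.

## 4 Signed Backtracing

This section describes the learning procedure, shown in Fig. 1. It starts from all the candidates and repeatedly deletes those whose average blame is significantly positive. Only negative labels are used.

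```
Begin SignedBacktracing
 1  given B, R, ρ, ε, δ
 2  let G = R, σ = ρε/(4|R|), L = ⌈8Λ²σ⁻² ln(2(|R|+1)²/δ)⌉
 3  repeat
 4     let blame(C) = 0 for each C ∈ G
 5     for each of L fresh examples, with context x
 6        let k = 0
 7        for each (a, C) in the trace of G on x, in order
 8           if a is labelled false
 9              blame(C) = blame(C) + u(k)/L
10              k = k + 1
11     delete from G every C with blame(C) > σ
12  until no clause is deleted
13  return G
End SignedBacktracing
```

**Fig. 1.** The Signed Backtracing algorithm

**Theorem 1 (Learnability of Connected Theories).** *For every $B$, $R$, target $H\subseteq R$, distribution $\mathcal D$ and known rate $0<\rho\le1$, Signed Backtracing returns, with probability at least $1-\delta$, a theory $G$ with $H\subseteq G\subseteq R$ and $\mathrm{err}(G)\le\varepsilon$. It uses*

$$2^{O(1/\rho)}\,|R|^3\,\varepsilon^{-2}\log(2|R|/\delta)$$

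*examples, and runs in time $2^{O(1/\rho)}\,\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

*Proof.* Consider a round that starts with $H\subseteq G$. Let $\mu(C)$ be the expected sum of the weights $u(k)$ that one example assigns to $C$.

Fix a context whose trace has $W$ errors, and take the error that has exactly $w$ errors before it. It is labelled with probability $\rho$. Independently of this, the number of labelled errors before it is binomial with parameters $w$ and $\rho$. Its expected contribution to its clause is therefore $\rho\,\theta(w)$.

By Lemma 1, a clause of $H$ receives such contributions only with $w\ge1$. Lemma 2(1) then gives

$$\mu(C)\le0\quad\text{for every }C\in H. \tag{1}$$

The expected total over all clauses in this context is $\rho\sum_{w<W}\theta(w)$. This is zero if $W=0$, and at least $\rho/2$ if $W\ge1$, by Lemma 2(2). By Lemma 1 again,

$$\sum_{C\in G}\mu(C)\ge\frac\rho2\,\mathrm{err}(G). \tag{2}$$

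An example uses each weight at most once, so its contribution to any clause lies in $[-\Lambda,\Lambda]$. By Hoeffding's inequality, the average over $L$ fresh examples is within $\sigma/2$ of $\mu(C)$, except with probability $\delta/(|R|+1)^2$. Only $u(0),\ldots,u(n)$ are needed, and these can be computed with total rounding error at most $\sigma/2$ within the stated time. There are at most $|R|+1$ rounds. Hence, with probability at least $1-\delta$, every computed blame is within $\sigma$ of the corresponding $\mu(C)$.

In that event, (1) shows by induction on the rounds that no clause of $H$ is deleted. In the last round every clause has $\mu(C)\le2\sigma$, so (2) gives $\mathrm{err}(G)\le4\sigma|R|/\rho=\varepsilon$. At most $(|R|+1)L$ examples are drawn, and each needs one run of forward chaining. □

For $\rho=\Omega(1/\log n)$ the running time is polynomial. The number of examples does not depend on $B$ or on the size of the contexts.

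The theorem extends to *non-observational* learning, in which some predicates defined by $R$ are never labelled. For the next statement only, the observed predicates are an arbitrary given set. Say that $H$ has *span* $c$ if, in every context, the observed atoms of $M_H(x)$ can be ordered so that each follows from $B$, $x$, the earlier ones, and at most $c$ clauses of $H$. Those clauses may be used any number of times, and may differ from atom to atom.

**Corollary 1 (Non-observational Learning).** *Fix $c$, and let the target have span $c$. A Horn theory with invented predicates that agrees with $M_H(x)$ on all observed atoms, except on a set of contexts of probability $\varepsilon$, can be learned with probability $1-\delta$ in time $2^{O(1/\rho)}\,\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$.*

*Proof.* Form a new background theory as follows. For each $J\subseteq R$ with $|J|\le c$, include a copy of $B\cup J$ in which every predicate $p$ is renamed $p_J$, together with the clauses $p_J(\bar X)\leftarrow p(\bar X)$. The new candidates are the clauses $p(\bar X)\leftarrow p_J(\bar X)$ with $p$ observed. The new target consists of those with $J\subseteq H$.

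Erasing subscripts turns any proof of an observed atom from the new target into a proof from $B\cup H\cup x$. Conversely, the span condition shows, by induction along its ordering, that the new target derives every observed atom of $M_H(x)$. The new task has polynomial size, so Theorem 1 applies. □

## 5 A Lower Bound for Sparse Labels

This section shows that exponential dependence on a power of $1/\rho$ cannot be avoided, assuming subexponential DDH. The target stores a decryption key at each of $\lambda$ levels, and the context is an encryption of the set of atoms that are to be false. The first level containing false atoms is biased in a way that reveals the key. This bias is cancelled by contexts of half the probability whose false atoms begin one level earlier. The only bias left uncancelled is at level 1, and has exponentially small probability.

**The Program.** Let $\lambda$ be large, and put

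$$d=2\lambda+1,\qquad K=2d^3,\qquad N=d^{20}.$$

Each level $j\in\{1,\ldots,\lambda\}$ has $K$ disjoint *blocks* of $N$ propositional atoms for each pair $(i,\beta)$, where $1\le i\le\lambda$ and $\beta\in\{0,1\}$. One more atom, $e$, is placed at level $\lambda+1$. These are the observed atoms, and their number is $m=2\lambda^2KN+1\le d^{25}$. Sets of observed atoms are identified with $m$-bit strings. Given a key $\kappa$, a block for $(i,\beta)$ and its atoms are called *right* if $\beta=\kappa_i$, and *wrong* otherwise.

Fix an $(m,s)$-scheme, where $s$ will be chosen below. A context is a ciphertext $x$, given by the facts $bit(t,x_t)$. The background knowledge has three parts.

1. For each block for $(i,\beta)$ at level $j$, it contains a clause with head $key(j,i,\beta)$ whose body is the whole block.
2. For each $j\le\lambda$, it contains a separate copy of a circuit for $Dec$. Every wire $g$ has two atoms $g^0,g^1$, and a gate $g=op(g_1,g_2)$ has the clauses $g^{op(v,v')}\leftarrow g_1^v,g_2^{v'}$. The input atoms are $key(j,i,\beta)$ and $bit(t,\beta)$. The atom stating that the output bit for $a$ is $0$ is called $ok(j,a)$.
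3. For each observed atom $a$ at level $j$, it contains $pre(a)\leftarrow ok(1,a),\ldots,ok(j-1,a)$. If $a\ne e$, it also contains $post(a)\leftarrow pre(a),ok(j,a)$.

The candidates are $e\leftarrow pre(e)$ and, for each observed $a\neq e$, the two clauses $a\leftarrow pre(a)$ and $a\leftarrow post(a)$. The target $H_\kappa$ contains the $pre$ clause for $e$ and for each right atom, and the $post$ clause for each wrong atom. Neither $B$ nor $R$ depends on $\kappa$.

**Definition 4 (Admissible Set).** *A set $Z$ of observed atoms is* admissible *for $\kappa$ if and only if (i) at every level $j\le\lambda$, for every $i$, some block for $(i,\kappa_i)$ is disjoint from $Z$, and (ii) $Z$ meets some level $b\le\lambda$, and at the first such level it meets every wrong block and no right block.*

**Lemma 3 (Realisation).** *If $Z=Dec_\kappa(x)$ is admissible for $\kappa$, then $Z$ is exactly the set of observed atoms that are false in $M_{H_\kappa}(x)$.*

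*Proof.* First it is shown, by induction on $j\le\lambda$, that all level $j$ atoms outside $Z$ are derived, as is $ok(j,a)$ for every observed $a\notin Z$. By the induction hypothesis, $pre(a)$ is derived for each level $j$ atom $a\notin Z$. So the right atoms of level $j$ outside $Z$ are derived. By (i), each $key(j,i,\kappa_i)$ follows. The $j$th circuit then derives the correct value of every wire, including $ok(j,a)$ for all $a\notin Z$. This gives $post(a)$, and hence $a$, for the wrong atoms of level $j$ outside $Z$. After level $\lambda$, the atom $e$ is derived if $e\notin Z$.

For the converse, let $I$ be the least model of $B$, $x$ and the observed atoms outside $Z$. No clause of $B$ has an observed head, so $I\cap Z=\emptyset$. By (ii), $I$ contains no atom $key(b,i,1-\kappa_i)$. The $b$th circuit therefore derives only correct values, and $ok(b,a)\notin I$ for $a\in Z$. Each $a\in Z$ either lies above level $b$ or is a wrong atom of level $b$. In both cases the body of its target clause requires $ok(b,a)$. So $I$ is a model of $H_\kappa$, and no atom of $Z$ is derived. □

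**The Distribution.** The distribution of $Z$ is first defined as a *signed measure*, that is, a real-valued function on sets $Z$. Its *negative mass* is the sum of the absolute values of its negative entries. Distances between measures are taken in the $\ell_1$ norm.

Lagrange interpolation at $1^2,\ldots,d^2$ gives $P(0)=\sum_{i=1}^d\alpha_iP(i^2)$ for every polynomial $P$ of degree at most $2\lambda$, where

$$\alpha_i=\prod_{j\ne i}\frac{j^2}{j^2-i^2}=\frac{2(-1)^{i-1}(d!)^2}{(d-i)!\,(d+i)!},\qquad|\alpha_i|\le2. \tag{3}$$

For $1\le i\le d$, put $\tau_i=i^2/(4d^2)$ and $q_i=i^2\lambda/N$. By rescaling, the same coefficients recover $P(0)$ from the values $P(\tau_i)$, or from the values $P(q_i)$.

Let $S(\tau,q)$ be the following distribution on subsets of one level. Each right atom is included with probability $\tau$ and each wrong atom with probability $\tau+q$. Then each block is emptied with probability $\tau$. All these choices are independent. Note that $S(\tau,0)$ does not depend on $\kappa$. Writing $\mathbb E$ for the uniform average over indices in $\{1,\ldots,d\}$, define

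$$O=S(0,0),\qquad F=\mathbb E_i\,S(0,q_i),\qquad U=\mathbb E_l\,S(\tau_l,0),$$

$$X_{ikl}=S(\tau_l,0)-2d^2\alpha_i\alpha_l\big(S(\tau_l,q_k)-S(\tau_l,0)\big).$$

Thus $O$ is concentrated on the empty set. Listing the levels from left to right, with powers denoting product measures, let

$$P_b=O^{b-1}\otimes\mathbb E_{i,k,l}\big[S(0,q_i)\otimes X_{ikl}\big]\otimes U^{\lambda-b-1}\quad(1\le b<\lambda),\qquad P_\lambda=O^{\lambda-1}\otimes F.$$

Finally, let $f_b=2^{b-1}/(2^\lambda-1)$. The measure $Q_\kappa$ is $\sum_{b=1}^\lambda f_bP_b$, with $e$ included by an independent fair coin.

**Lemma 4 (Hiding the Key).** *The measure $Q_\kappa$ has total mass 1, and the following hold.*

1. *Its negative mass is $2^{-\Omega(\lambda)}$.*
2. *The sum of $|Q_\kappa(Z)|$ over inadmissible $Z$ is $2^{-\Omega(\lambda)}$.*
3. *There is an efficiently samplable distribution $Q^*$, independent of $\kappa$ and including $e$ with probability $1/2$, whose marginal on any set of at most $\lambda$ atoms is within $2f_1$ of that of $Q_\kappa$.*
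4. *Given $\kappa$, the mass of any event that prescribes membership for a given set of atoms can be computed exactly in polynomial time.*

*Proof.* Each $X_{ikl}$ has total mass 1, and $\sum_bf_b=1$, so $Q_\kappa$ has total mass 1.

Part (1). Fix $\tau=\tau_l$ and $q=q_k$, and compare $S(\tau,q)$ with $S(\tau,0)$ before any block is emptied. A level has $\nu=\lambda KN\le d^{24}$ wrong atoms, and $q/\tau\le2d^{-15}$. Hence $\omega=q\sqrt\nu/\tau$ is at most $2d^{-3}$.

Call a subset *typical* if its number $t$ of wrong atoms satisfies $|t-\tau\nu|\le2\sqrt{\lambda\nu}$. Since $q\nu\le\sqrt\nu$, Hoeffding's inequality shows that the atypical subsets have probability at most $2e^{-2\lambda}$ under either distribution. The likelihood ratio of a subset is

$$r=\Big(1+\frac q\tau\Big)^{t}\Big(1-\frac q{1-\tau}\Big)^{\nu-t}.$$

Now $\tau\le1-\tau$, and $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$. A typical subset therefore has

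$$|\ln r|\le 2|t-\tau\nu|\,\frac q\tau+\nu\Big(\frac q\tau\Big)^2\le4\sqrt\lambda\,\omega+\omega^2\le10\,d^{-5/2}.$$

So $|r-1|\le1/(8d^2)$ for large $\lambda$. By (3), $|2d^2\alpha_i\alpha_l|\le8d^2$. It follows that, before emptying, $X_{ikl}$ is nonnegative on typical subsets, and has negative mass at most $2(1+16d^2)e^{-2\lambda}$. This bound is preserved by emptying blocks at random, by products with probability distributions, and by averaging.

Part (2). Expand $Q_\kappa$ as a linear combination of products of distributions $S(\tau,q)$. The absolute values of the coefficients sum to at most $1+16d^2$. Each product is empty below some level $b$, is $S(0,q_i)$ at level $b$, and has $\tau\ge\tau_1$ at the later levels. A given wrong block at level $b$ is missed with probability at most $(1-q_1)^N\le e^{-\lambda}$. At a given later level, the probability that none of the $K$ blocks for a given $(i,\kappa_i)$ is emptied is at most $(1-\tau_1)^K\le e^{-\lambda}$. A union bound over these polynomially many events proves the claim.

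Part (3). Write $A\equiv A'$ if two measures give the same mass to the event $Y\subseteq Z$ for every $Y$ with $|Y|\le\lambda$. This relation is preserved by linear combinations and by products. By inclusion–exclusion, it implies equal marginals on every set of at most $\lambda$ atoms.

If $Y$ has $y$ right atoms and $y'$ wrong atoms in one level, and meets $v$ blocks, then its inclusion probability under $S(\tau,q)$ is

$$\tau^{y}(\tau+q)^{y'}(1-\tau)^v.$$

For $|Y|\le\lambda$ this polynomial has degree at most $2\lambda$. Interpolation gives

$$\sum_i\alpha_iS(0,q_i)\equiv O,\qquad\sum_l\alpha_lS(\tau_l,q)\equiv S(0,q).$$

Substituting these into the definition of $X_{ikl}$,

$$\mathbb E_{i,k,l}\big[S(0,q_i)\otimes X_{ikl}\big]\equiv F\otimes U-2\,O\otimes(F-O).$$

Let $V_b=O^{b-1}\otimes F\otimes U^{\lambda-b}$ and $W_b=O^b\otimes U^{\lambda-b}$. Then $P_b\equiv V_b-2V_{b+1}+2W_{b+1}$ for $b<\lambda$, and $P_\lambda=V_\lambda$. Since $f_{b+1}=2f_b$, the sum telescopes:

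$$\sum_{b=1}^\lambda f_bP_b\equiv f_1V_1+\sum_{b=2}^\lambda f_bW_b .$$

No $W_b$ depends on $\kappa$. So $Q^*=\sum_{b=1}^\lambda f_bW_b$, with a fair coin for $e$, is as required.

Part (4). Under $S(\tau,q)$, the mass of such an event is a product of explicit rational numbers, one for each block. The definition of $Q_\kappa$ combines these by polynomially many sums and products. □

A signed measure with little negative mass can be replaced by a distribution. The method is due to Bremner, Montanaro and Shepherd [8].

**Lemma 5 (Sequential Sampling).** *Let $Q$ have total mass 1 and negative mass $\eta$. Decide the membership of the atoms one at a time, in any fixed order. If both extensions of the current decisions have nonnegative mass, choose between them in proportion to their masses. Otherwise choose the one of positive mass. The resulting distribution $\tilde Q$ is within $2\eta$ of $Q$.*

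*Proof.* By induction, each sequence of decisions that can be reached has positive mass, and is reached with probability at most that mass. Indeed, a proportional choice preserves the ratio of probability to mass, while a forced choice keeps the probability and increases the mass. Hence $\tilde Q\le\max(Q,0)$ pointwise. The right-hand side has total mass $1+\eta$, so it is within $\eta$ of both $\tilde Q$ and $Q$. □

Let $\mathcal D_\kappa$ be the distribution of $Enc_\kappa(Z)$, where $Z$ is drawn by applying Lemma 5 to $Q_\kappa$ in a fixed order.

**Theorem 2 (Hardness for Sparse Labels).** *There is a polynomial $s$ such that the following holds for every $(m,s)$-scheme. Let $\kappa$ be a random key, and consider the task with target $H_\kappa$ and distribution $\mathcal D_\kappa$, which has size $\mathrm{poly}(\lambda)$. Suppose that an algorithm running in time $T$, given examples at rate $1/m$ and a new unlabelled context, predicts the truth value of $e$ with probability at least $1/2+\beta$. Then some attacker of size $\mathrm{poly}(T,\lambda)$ has advantage at least $\beta-T\,2^{-\Omega(\lambda)}$.*

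*Proof.* Let $Y$ be a set of at most $\lambda$ observed atoms, and $y$ a choice of membership for each of them. Let $g_{Y,y}(\kappa)$ run the sampler of Lemma 5 for $Q_\kappa$, in an order beginning with $Y$, with its first decisions set to $y$. If $y$ does not have positive mass, it returns $\emptyset$. By Lemma 4(4), this takes polynomial time and polynomially many fair coins, up to a sampling error of $2^{-\lambda}$. Once the coins are fixed, $g_{Y,y}$ is a circuit in $\kappa$. Its size is bounded by a polynomial $s(\lambda)$ that does not depend on the scheme.

The attacker produces each example as follows. It draws the set $Y$ of labelled atoms at rate $1/m$, and gives up if $|Y|>\lambda$, which has probability at most $1/\lambda!$. It draws $y$ from the marginal of $Q^*$ on $Y$. It submits $g_{Y,y}$ with fresh coins, uses the reply as the context, and labels the atoms of $Y$ according to $y$, with members labelled false. The test context is produced in the same way with $Y=\{e\}$, and its label is withheld. The attacker accepts if the algorithm predicts this label.

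Suppose the replies encrypt $Z=g_{Y,y}(\kappa)$, and fix $\kappa$ and $Y$. By Lemmas 4(1), 4(3) and 5, the distribution of $y$ is within $2^{-\Omega(\lambda)}$ of that of the sampler's own first decisions. So $Z$ is within $2^{-\Omega(\lambda)}$ of the sampler's output. By Lemma 5, changing the order of the atoms moves that output by a further $2^{-\Omega(\lambda)}$ at most. By Lemmas 4(2) and 3, except with probability $2^{-\Omega(\lambda)}$, the set $Z$ is admissible and $y$ gives the correct labels. Each example, and the test context with its label, is thus within $2^{-\Omega(\lambda)}$ of a genuine one. The attacker accepts with probability at least $1/2+\beta-T\,2^{-\Omega(\lambda)}$.

Suppose instead that the replies encrypt $0^m$. The withheld label is then a fair coin, independent of everything the algorithm sees. The attacker accepts with probability at most $1/2$. □

**Corollary 2 (Limits on the Label Rate).** *Let $\varepsilon=\delta=1/10$. Allow the learner to output any predictor of the observed atoms, counting its evaluation in the running time.*

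1. *Under DDH, for every $\gamma>0$, no learner runs in polynomial time at rate $n^{-\gamma}$.*
2. *Under subexponential DDH, there is $c>0$ such that no learner runs in time $\mathrm{poly}(n)\cdot2^{(1/\rho)^c}$, and none runs in polynomial time at rate $(\log_2 n)^{-1/c}$.*

*Proof.* A learner predicts $e$ with probability at least $0.81$. The size $n$ can be increased by adding unused facts to $B$, and the rate can be lowered by discarding labels.

For (1), increase $n$ to a polynomial in $\lambda$ that is at least $m^{1/\gamma}$. Theorem 2 then gives a polynomial-size attacker with constant advantage.

For (2), take $a$ as in Sect. 2 and let $c=a/50$, so that $m^c=O(\lambda^{a/2})$. Use $\rho=1/m$ for the first claim, and $n=2^{\lceil m^c\rceil}$ for the second. In both cases $T=2^{O(\lambda^{a/2})}$. Theorem 2 gives an attacker of size $2^{O(\lambda^{a/2})}$ with constant advantage, which is a contradiction. □

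Each wrong atom in the construction depends on itself through the background knowledge. Some such recursion is necessary when the target has one clause per atom, as an adaptation of the method of Rivest and Sloan [9] shows.

**Proposition 1 (The Non-recursive Case).** *Fix $c$. Suppose that the predicate dependency graph of $B\cup R$ is acyclic, and that $H$ has at most $c$ clauses for each predicate. Then $H$ can be learned in time $\mathrm{poly}(n,1/\rho,1/\varepsilon,\log(1/\delta))$.*

*Proof.* For each observed predicate, list all its definitions by at most $c$ candidates. Let $J=\mathrm{poly}(n)$ be the total number listed. In each example, evaluate the predicates in dependency order under all surviving definitions, and stop at the first atom on which two of them disagree. As long as the true definitions survive, all earlier predicates have been evaluated correctly. If that atom is labelled, delete the definitions that contradict its label. This removes at least one definition and never a true one.

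Stop after $\lceil\ln(J/\delta)/(\rho\varepsilon)\rceil$ consecutive examples without a deletion, and return one surviving definition for each predicate. A collection of lists whose probability of disagreement exceeds $\varepsilon$ survives such a run with probability at most $\delta/J$. At most $J$ collections occur. On contexts without disagreement, the returned theory is correct. □

## 6 Related Work and Conclusion

This section compares the results with earlier work and records the origins of the techniques used.

Connected Theories and secondary examples are due to Kimber, Broda and Russo [1]. Kimber [2] and Toth [3] proved completeness of the semantics under entailment and under subsumption respectively. The present paper concerns the cost of learning these theories, and does not address the conjecture in [1] about the Induction on Failure procedure itself.

Cohen proved that a single determinate clause of constant depth, with boundedly many closed recursive calls, is learnable [10], and that programs with many linear recursive clauses are cryptographically hard to learn [4]. In his reduction every example asks about the initial configuration of a machine, so the intermediate atoms are never labelled. Theorem 2 holds although all atoms defined by the hypothesis are equally likely to be labelled.

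Shapiro's contradiction backtracing [11] finds an incorrect clause by asking an oracle about atoms in a proof. Lemma 1 is the same principle, and the blame weights take the place of the oracle. Rivest and Sloan [9] learn an acyclic hierarchy from separate lessons on its concepts. Joshi et al. [12] and Daniely [13] obtain efficient learning when examples carry all their intermediate results. Michael [14] and Juba [15] study masked examples, with guarantees that depend on how often the visible atoms determine the value of the relevant formulae. Theorem 1 needs no such condition: the chance that the labels establish the body of an incorrect clause may be exponentially small.

The nearest statistical tool is lossy population recovery [16], which estimates the probability that a string is all zeros from copies with erased entries. Applied to the errors in a trace, it would estimate how often each clause makes the first error. For long strings and small $\rho$, however, accuracy $\sigma$ in that problem requires $(1/\sigma)^{\Omega(1/\rho)}$ samples [17,18], so this route gives polynomial time only at constant rates. Signed Backtracing avoids the cost because it needs only a sign for each correct clause and a bound on the sum over a whole trace.

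The function $\varphi$ is in the spirit of the polynomials of Borwein, Erdélyi and Kós [19], whose value at zero outweighs the sum of their later values. Interpolation at the squares is familiar from dual polynomials for disjunction [20]. The idea of hiding a secret from any small set of probes comes from private circuits [21] and bounded indistinguishability [22]. Here the mask must be produced by a deterministic definite program, which is the purpose of Lemma 3 and of the cancellation between levels.

In summary, Connected Theories over an explicit list of candidates can be learned in polynomial time when a random fraction $1/\log n$ of their atoms is labelled, whatever their recursive structure. Under subexponential DDH, a fraction $(\log n)^{-C}$ is insufficient for some constant $C$. The constant obtained here is large, and its least possible value remains open. So do the cases of incorrect labels, of unknown label rates that vary between atoms, and of candidate sets too large to list.
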